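# Near-minimax generalized matching for Lipschitz outcomes and any number of treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized matching prepares a study for analysis by dividing its units into blocks in which every treatment is represented. Existing approximation algorithms minimize the diameter of the blocks as a proxy for statistical accuracy. We optimize the accuracy itself, and compare the result with all estimators, whether or not they use blocks.

We are given a finite metric space of units and their treatments. Mean outcomes are $L$-Lipschitz and are observed with independent Gaussian noise of variance $\sigma^2$, where $L$ and $\sigma$ are known. The risk of a matching is its largest mean squared error in estimating the value of a treatment policy, over all policies and all admissible mean outcomes.

We find in polynomial time a single matching whose risk is at most $1+\epsilon$ times the minimax risk of the hardest policy for Lipschitz constant $O(\epsilon^{-5})L$. In particular, its risk is within an absolute constant factor of that benchmark for $L$ itself. The constants do not depend on the metric or on the numbers of units and treatments. The result extends to finite metric spaces of treatments, such as a grid of doses.

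## 1 Introduction

When treatments have already been assigned, a standard way to compare them is to group similar units into blocks and make the comparisons inside each block. The blocks are formed once, without looking at the outcomes. They can then be used to estimate what would happen if everybody received a given treatment, or if treatments were allocated by any personalized rule. Tight blocks keep the bias of these estimates low. The variance, however, is high when a few units of one treatment have to represent a large block.

Rosenbaum [16] introduced full matching for two treatments. Sävje *et al.* [17], building on Higgins *et al.* [9], extended it to any number of treatments and gave a 4-approximation for minimizing the largest block diameter. Mestre and Stier-Moses [14] improved the ratio to 2, which is best possible unless P = NP. They closed with the hope that better approximations would improve the statistical analysis.

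The diameter alone cannot ensure this. Place $n/2$ units at each of two points at distance 1, with a single treated unit at the first point and a single control at the second. The optimal diameter is zero, so every approximation algorithm keeps the points apart. The estimated total outcome under treatment then has variance at least $\sigma^2n^2/4$. If $L=\sigma/\sqrt n$, one block containing everybody has mean squared error $O(\sigma^2 n)$.

This leaves two questions. Can we efficiently find blocks with nearly the smallest statistical error? And how much is lost by using blocks at all? A loss that grows with the number of treatments would be natural. One partition has to serve every treatment and every policy, whereas an unrestricted analyst may design a new estimator for each policy.

Our main contribution is to show that no such loss occurs for Lipschitz outcomes and Gaussian noise, when both sides are judged by their worst policy. One efficiently computable matching is within a constant factor of the unrestricted analyst on every instance. The factor drops to $1+\epsilon$ if the analyst must allow for a Lipschitz constant that is $O(\epsilon^{-5})$ times larger. No assumption is made on the dimension of the covariates or on the overlap between treatment groups.

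Both sides of the comparison come from one linear program. We round its primal solution to a matching, losing a factor $1+O(\epsilon)$ in variance. We round its dual solution to a policy and an outcome function on which every estimator does poorly.

### 1.1 Related work

The closest results concern weighting estimators for one fixed target. Donoho [4] showed that, for a linear functional over a convex class with Gaussian noise, the best affine estimator is within a factor $5/4$ of the minimax risk. Armstrong and Kolesár [2] use this theory to compute optimal weights for the average effect of a binary treatment, in the fixed-design Lipschitz model that we adopt. They also show that nearest neighbor matching with replacement is the optimal linear estimator when $L$ is large enough. Kallus [11] interprets several matching methods as minimizing worst-case bias and adds a variance penalty to them. In [10] he optimizes weights for a given policy. Mou *et al.* [15] obtain instance-optimal bounds for kernel classes under random design. The optimal estimators in these works are fitted to the target and do not come from a partition of the units.

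Hansen and Klopfer [8] control the variance of full matching with two treatments by restricting the composition of the blocks. Lin *et al.* [13] prove asymptotic efficiency for regression-adjusted nearest neighbor matching. We are not aware of earlier work that compares a partition for many treatments with the minimax risk.

Several of our tools are borrowed. Choosing separated centers and then supplying them by a flow follows Aggarwal *et al.* [1] and Mestre and Stier-Moses [14]. The dual rounding uses the exponential clocks of Buchbinder *et al.* [3], a relative of the rounding of Kleinberg and Tardos [12]. The reduction of the lower bound to a one-dimensional subproblem follows [4].

## 2 Formal problem definition and notation

An instance of the *minimum risk generalized matching* problem consists of a metric space $(V,d)$ on $n$ units, a partition of $V$ into nonempty treatment classes $T_1,\dots,T_k$, and numbers $L,\sigma>0$. All numbers are rational, and distinct units may be at distance zero. We write $z_t$ for the treatment of unit $t$ and $B(v,r)$ for the closed ball of radius $r$ around $v$. For a vector $x$ we write $x(S)=\sum_{t\in S}x_t$.

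Let $\mathcal F_L$ be the set of functions $f:V\times[k]\to\mathbb R$ such that $|f(u,j)-f(v,j)|\le L\,d(u,v)$ for all $u,v,j$. For an unknown $f\in\mathcal F_L$ we observe
$$Y_t=f(t,z_t)+\sigma\xi_t\qquad(t\in V),$$
where the $\xi_t$ are independent standard Gaussians. A *policy* is a map $\pi:V\to[k]$, and its *value* is $\theta_\pi(f)=\sum_v f(v,\pi(v))$.

A *matching* $\mathcal M$ is a partition of $V$ into blocks, together with a nonempty set of *donors* $D_{M,j}\subseteq M\cap T_j$ for every block $M$ and treatment $j$. Its estimator and its risk are
$$\hat\theta_\pi=\sum_{M\in\mathcal M}\sum_{v\in M}\frac{Y(D_{M,\pi(v)})}{|D_{M,\pi(v)}|},\qquad \mathrm{risk}_L(\mathcal M)=\max_\pi\sup_{f\in\mathcal F_L}\mathbb E\big(\hat\theta_\pi-\theta_\pi(f)\big)^2 .$$
Our benchmark is
$$\mathrm{opt}_L=\max_\pi\ \inf_{\hat\theta}\ \sup_{f\in\mathcal F_L}\mathbb E\big(\hat\theta-\theta_\pi(f)\big)^2,$$
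where $\hat\theta$ ranges over all measurable functions of $Y$ and may depend on $\pi$. Every matching has risk at least $\mathrm{opt}_L$.

Two examples explain these definitions. In both, $L=\sigma=1$, $k=3$, $|T_2|=2$ and $|T_3|=1$, so there can be only one block. The policy considered gives everybody treatment 2.

- A block must be allowed to leave some outcomes unused. Put one unit of $T_2$ at distance $n$ from all other units, which coincide. Averaging all of $T_2$ gives risk $\Omega(n^4)$, while $\mathrm{opt}_1\le 2n^2$.
- A matching cannot compete on each policy separately. Put $2n/3$ and $n/3$ units at two points at distance $\Delta$, with one unit of $T_2$ at each. Every matching has worst-case bias at least $n\Delta/6$, while an unbiased estimator has variance at most $n^2$.

## 3 Minimum risk generalized matching

This section proves our main result.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a number $C=O(\epsilon^{-5})$, depending only on $\epsilon$, with the following property. Given an instance of Section 2, one can compute, in time polynomial in the input size and $1/\epsilon$, a matching $\mathcal M$ with*
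$$\mathrm{risk}_L(\mathcal M)\le(1+\epsilon)\,\mathrm{opt}_{CL}.$$

**Corollary 1.** *One can compute in polynomial time a matching with $\mathrm{risk}_L(\mathcal M)=O(\mathrm{opt}_L)$, where the constant is absolute.*

*Proof.* Dividing the outcomes by $C\ge1$ turns the parameters $(CL,\sigma)$ into $(L,\sigma/C)$. Lowering the noise cannot increase the minimax risk, because an estimator can add noise itself and then average over it. Hence $\mathrm{opt}_{CL}\le C^2\mathrm{opt}_L$. Now take $\epsilon=1/2$. □

Theorem 1 says more when bias is negligible. Suppose that along a sequence of instances $\mathrm{opt}_{CL}/\mathrm{opt}_L\to1$ for every fixed $C\ge 1$. Letting $\epsilon$ tend to zero slowly gives matchings of risk $(1+o(1))\mathrm{opt}_L$.

After rescaling outcomes and distances we may assume $L=\sigma=1$. It suffices to obtain the factor $1+O(\epsilon)$ when $q=1/\epsilon$ is an integer and $q\ge8$. Let $\Delta$ be the diameter of $V$ and set
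$$K=40q,\qquad \gamma=68q^2K^2,\qquad g_0=\frac{\epsilon}{\gamma^2(4n^2+2n\Delta)}.$$

We design a routine with a parameter $g\ge g_0$, which sets the exchange rate between distance and variance. It returns a number $W=W(g)$ and a matching $\mathcal M$ with three properties:

- **(R1)** $W(g)$ is nonincreasing, $W(g)\ge n$, and $g_0^2W(g_0)\le\epsilon/\gamma^2$.
- **(R2)** $\mathrm{risk}_1(\mathcal M)\le(1+O(\epsilon))W+(\gamma gW)^2$.
- **(R3)** $\mathrm{opt}_C\ge\big(W-360/(Cg)^2\big)/(1+\epsilon)^2$ for every $C>0$.

These properties imply Theorem 1. Start at $g_0$ and double $g$ for as long as this preserves $g^2W(g)\le\epsilon/\gamma^2$. By (R1), the final value satisfies
$$\frac{\epsilon}{4\gamma^2}<g^2W\le\frac{\epsilon}{\gamma^2}.$$
By (R2), the risk is at most $(1+O(\epsilon))W$. With $C=38q\gamma$ we have $360/(Cg)^2\le\epsilon W$, so (R3) gives $\mathrm{opt}_C\ge(1-\epsilon)W/(1+\epsilon)^2$.

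### 3.1 Description of the parametrized routine

The routine has four steps. It shares out the donors fractionally, gathers the units into groups, selects donors for each group, and finally moves the donors into the groups they serve.

**Finding a fractional solution.** A unit that accepts *load* $\lambda$ pays $\lambda$. In return it receives a share $1/\lambda$ of a donor of each treatment within distance $g\lambda$.

Let $\lambda_{\max}$ be the smallest power of $1+\epsilon$ that is at least $\max\{2n,\Delta/g_0\}$. Let $\Lambda$ consist of $k$ and the powers of $1+\epsilon$ in $[k,\lambda_{\max}]$. We use nonnegative variables $s_{v\lambda}$ and $x_{v\lambda t}$ for $v\in V$, $\lambda\in\Lambda$ and $t\in B(v,g\lambda)$. Define $W$ as the minimum of $\sum_{v,\lambda}\lambda s_{v\lambda}$ subject to
$$\sum_\lambda s_{v\lambda}=1\quad\forall v,\qquad \sum_{t\in T_j}x_{v\lambda t}\ge \frac{s_{v\lambda}}{\lambda}\quad\forall v,\lambda,j,\qquad \sum_{v,\lambda}x_{v\lambda t}\le1\quad\forall t.\tag{1}$$
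Giving everybody load $\lambda_{\max}$ and a share $1/\lambda_{\max}$ of every unit is feasible. Hence $n\le W\le n\lambda_{\max}\le4n^2+2n\Delta/g_0$. Increasing $g$ only adds variables, so (R1) holds.

Take an optimal solution and put
$$\mu_v=\sum_\lambda\lambda s_{v\lambda},\qquad y_v=\frac{1-\epsilon}{\mu_v},\qquad x_v(t)=\sum_{\lambda\le q\mu_v}x_{v\lambda t}.$$
Then $\mu_v\ge k$ and $\mu(V)=W$. Convexity gives $\sum_\lambda s_{v\lambda}/\lambda\ge1/\mu_v$, and loads above $q\mu_v$ contribute at most $\epsilon/\mu_v$ to this sum. Therefore
$$x_v(T_j)\ge y_v,\qquad \operatorname{supp}x_v\subseteq B(v,gq\mu_v),\qquad\sum_vx_v(t)\le1.\tag{2}$$

**Forming groups.** For $i\ge0$ let $m_i=qkK^i$ and $r_i=gqm_i$. Let $V_i$ consist of the units $v$ for which $i$ is the smallest index with $\mu_v\le m_i$. For $v\in V_i$ we have $m_i\le K\mu_v$. We write $B_v=B(v,r_i)$, and note that this ball contains the support of $x_v$.

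A *group* $G$ is a set of units, each of which is *active* or *passive*. Let $G^\circ$ be its set of active units, which will be nonempty. The *demand* and the *territory* of $G$ are
$$b_G=\lceil(1-\epsilon)\,y(G^\circ)\rceil,\qquad \mathrm{terr}(G)=G\cup\bigcup_{v\in G^\circ}B_v .$$
A group may also have $q$ of its active units marked as *spares*. Their balls will supply the extra fraction of a donor that the ceiling requires.

We begin with no groups. Round $i=0,1,\dots$ places the units of $V_i$ as follows.

1. Say that $v\in V_i$ *touches* an existing group $G$ if $B_v$ meets $\mathrm{terr}(G)$. Assign as many units of $V_i$ as possible to groups that they touch, giving $G$ the integer *capacity* $\epsilon m_{i-1}b_G$. In round 0 there are no groups and nothing is assigned.
2. Let $X\subseteq V_i$ consist of the unassigned units and the units reachable from them by alternating paths. *Dissolve* every group touched by $X$. Since the assignment is maximum, each dissolved group is filled to capacity with units of $X$. Every unit of $V_i\setminus X$ is assigned to a surviving group, which it joins as a passive member.
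3. Make the units of $X$ active; older units keep their status. Each dissolved group, together with the units assigned to it, forms a *piece*. Each unassigned unit forms a piece by itself. Define territories of pieces as for groups, and call two pieces adjacent if their territories meet.
4. In each component of this graph, choose a maximal set of *central* pieces at pairwise graph distance at least $4q$. Attach every piece to a nearest central piece. The pieces attached to one central piece form a new group.
5. Suppose a component has one central piece. Its new group keeps the spares of one of its dissolved groups, if any has spares, and otherwise has none. Suppose instead that it has several central pieces. Discard its old spares, and from each central piece follow a shortest path to another central piece. Take one unit of $X$ from each of the pieces at positions $0,2,\dots,2q-2$ as the spares of the new group.

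The pieces selected in item 5 are closer to their own central piece than to any other, so they belong to the right group. They are pairwise nonadjacent, including those selected for different groups.

**Selecting donors.** For each final group $G$ and each treatment $j$, use a maximum flow to select $b_G$ donors from $T_j\cap\bigcup_{v\in G^\circ}B_v$, with no unit selected twice. Lemma 3 shows that this is possible. Let $D_G$ be the set of all donors of $G$, so that $|D_G|\le kb_G$.

**Moving donors into their blocks.** Regard each member of $G$ as a *seat* of $G$. Give distinct seats of $G$ to $\min\{|D_G|,|G|\}$ of its donors. This defines a partial injection $\mathrm{seat}:V\to V$.

For a unit $u$ that is not a donor, let $u_0=u$ and $u_{h+1}=\mathrm{seat}^{-1}(u_h)$. Stop at the first $u_l$ that is not the seat of a donor, and give that seat to $u$. These chains terminate and are pairwise disjoint, because the map is injective and $u_0$ is outside its domain.

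The block $M_G$ consists of $D_G$ and the non-donors seated in $G$. The blocks partition $V$, and
$$|M_G|\le\max\{|G|,|D_G|\}.\tag{3}$$
The routine returns these blocks with their donors.

### 3.2 Correctness of the parametrized routine

We first prove (R2).

**Lemma 1.** *The following hold after round $i$.*

*(a) Every territory has diameter at most $r_{i+1}$.*

*(b) The balls of all spares are pairwise disjoint.*

*(c) If $G$ has no spares, then $B_v\cap B_u=\emptyset$ for all $v\in G^\circ$ and all active $u\notin G$.*

*Proof.* We use induction on $i$.

(a) An old territory has diameter at most $r_i$. A surviving territory therefore has diameter at most $3r_i$, and that of a piece at most $5r_i$. Any two pieces of a new group are joined by a path with fewer than $8q$ pieces. This gives diameter at most $40qr_i=r_{i+1}$.

For the other parts we use one observation. If $v\in X$ and $B_v$ meets the ball of an active unit $u$, then $u$ and $v$ lie in pieces of the same component. Indeed, either $u\in X$, or $v$ touches the old group of $u$, which is then dissolved.

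(b) New spares lie in nonadjacent pieces, so their balls are disjoint. By the observation, an old spare whose ball meets that of a new spare lies in the same component, and has been discarded.

(c) For a surviving group, use induction and the observation. A new group without spares is a whole component, and none of its dissolved groups had spares. Induction covers the case where $u$ and $v$ are both old, and the observation covers the other cases. □

Call the members of a group at the time of its formation its *founders*.

**Lemma 2.** *The groups dissolved in round $i$ have at most $2q|V_i|$ members in total. Every final group satisfies $|G|^2/b_G\le(1+O(\epsilon))\mu(G)$.*

*Proof.* The demand of a group is fixed during its lifetime, so its capacity grows by a factor $K$ in each round. Suppose it is dissolved in a round in which its capacity is $c$. It has gained at most $c/(K-1)\le\epsilon c$ passive members since its formation, and its piece gains $c$ active members. By induction, every group $G$ has at most $(1+\epsilon)|G^\circ|$ founders.

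If $G$ is dissolved in round $i$, its active members have $\mu_v\le m_{i-1}$. Hence $|G^\circ|\le m_{i-1}b_G/(1-\epsilon)^2$, and
$$|G|\le\Big(\frac{1+\epsilon}{(1-\epsilon)^2}+\epsilon^2\Big)m_{i-1}b_G\le2m_{i-1}b_G .$$
This is $2q$ times the number of units of $V_i$ assigned to $G$, which proves the first claim.

Now let $G$ be a final group with $\nu$ founders and demand $b$. By Cauchy–Schwarz,
$$|G^\circ|^2\le\mu(G^\circ)\sum_{v\in G^\circ}\frac1{\mu_v}\le\frac{\mu(G^\circ)\,b}{(1-\epsilon)^2}.$$
Thus $\nu^2/b\le(1+O(\epsilon))\mu(G^\circ)$.

The rounds $i$ with $m_{i-1}\le4\nu/b$ add at most $8\epsilon\nu$ members in total, which changes this bound by a factor $1+O(\epsilon)$. In any later round $i$, the size of $G$ stays below $\nu+2\epsilon m_{i-1}b\le m_{i-1}b/2$. A unit $v$ that joins in such a round therefore increases $|G|^2/b$ by at most $m_{i-1}<\mu_v$. □

**Lemma 3.** *The donors can be selected as required.*

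*Proof.* Suppose $G$ has no spares. By (2), the balls of its active members contain at least $y(G^\circ)$ units of each class, and hence at least $b_G$. By Lemma 1(c), no other group can use these units.

For a group $G$ with spares, define
$$w_G(t)=(1-\epsilon)\sum_{v\in G^\circ}x_v(t)+\epsilon\cdot\mathbf 1[t\text{ lies in the ball of a spare of }G].$$
Each of the $q$ disjoint balls of the spares meets every class, so $w_G(T_j)\ge(1-\epsilon)y(G^\circ)+1\ge b_G$. By (2) and Lemma 1(b), $\sum_Gw_G(t)\le1$ for every $t$. The flow problem thus has a fractional solution. Since its demands and capacities are integers, it has an integral one. □

**Lemma 4.** *For every policy, the variance of $\hat\theta_\pi$ is at most $(1+O(\epsilon))W$.*

*Proof.* Block $M_G$ contributes a sum of $|M_G|$ averages, each with standard deviation $1/\sqrt{b_G}$. Different blocks use different donors, so the variance is at most $\sum_G|M_G|^2/b_G$. By (3), $|M_G|>kb_G$ implies $|M_G|\le|G|$. Both the blocks and the groups partition $V$, so
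$$\sum_G\frac{|M_G|^2}{b_G}\le kn+\sum_G|G|\Big(\frac{|G|}{b_G}-k\Big)^{+}=\sum_G\max\Big\{k|G|,\frac{|G|^2}{b_G}\Big\}.$$
The claim follows from $\mu_v\ge k$ and Lemma 2. □

**Lemma 5.** *For every policy and every $f\in\mathcal F_1$, the absolute bias of $\hat\theta_\pi$ is at most $\gamma gW$.*

*Proof.* For a final group $G$ formed in round $i$, fix $c_G\in G^\circ$ and let $R_G=r_{i+1}$. By Lemma 1(a), all its founders and donors are within $R_G$ of $c_G$. The absolute bias is therefore at most
$$\sum_G\sum_{v\in M_G}\big(d(v,c_G)+R_G\big).\tag{4}$$

For $v\in G$ write $e(v)=d(v,c_G)$. Consider the chain $u_0,\dots,u_l$ of a non-donor. If $u_h\in G$ and $h<l$, then $u_{h+1}\in D_G$, so $d(u_h,u_{h+1})\le e(u_h)+R_G$. The distance from $u_0$ to the center of its block is thus at most $\sum_{h=0}^le(u_h)$ plus one term $R_G$ for each donor on the chain. The chains are disjoint. Using also (3), we find that (4) is at most
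$$\sum_G\sum_{v\in G}\big(e(v)+R_G\big)+3\sum_G|D_G|R_G.\tag{5}$$

Let $n_i=|V_i|+|V_{i+1}|+\cdots$. By Lemma 2, the groups formed in round $i$ have at most $3q|V_i|$ founders. Each founder of such a final group contributes at most $2r_{i+1}$ to the first sum in (5). So does each unit that joins an existing final group in round $i$. The first sum is therefore at most $\sum_i(6q+2)n_ir_{i+1}$.

Next we count the donors of the final groups formed in round $i$. There are three cases.

- If $b_G\ge2$, then $|D_G|\le2k\,y(G^\circ)\le2|G^\circ|$.
- If $b_G=1$ and $G$ contains a dissolved group, then $|D_G|\le k\le|G^\circ|$, because every capacity is at least $k$.
- Otherwise $G^\circ\subseteq X$, so every donor of $G$ lies in the ball of a unit of $X$. Such a donor was either unplaced before round $i$, or belonged to a group dissolved in that round.

The first two cases account for at most $6q|V_i|$ donors, and the third for at most $n_i+2q|V_i|$. The total is at most $9qn_i$. Hence (5) is at most
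$$34q\sum_in_ir_{i+1}\le68q\sum_i|V_i|\,r_{i+1}\le68q^2K^2g\,\mu(V)=\gamma gW.\qquad\square$$

Lemmas 4 and 5 prove (R2).

### 3.3 A lower bound for all estimators

We turn to (R3). Given prices $p\in\mathbb R_+^V$, let
$$P_p(v,r)=\sum_{j\in[k]}\min\{p_t:t\in T_j\cap B(v,r)\},$$
where $\min\emptyset=\infty$. The next lemma uses three evident properties of this function:

- **(P1)** $P_p(v,g\lambda_{\max})\le p(V)$.
- **(P2)** $P_p$ is nondecreasing in $p$, and $P_p(v,r')\ge P_p(u,r)$ whenever $0\le r'\le r-d(u,v)$.
- **(P3)** Raising every price in $B(v,gk/2)$ by at least $w\ge0$ raises $P_p(v,gk/2)$ by at least $kw$.

**Lemma 6.** *There are prices $p$ and heights $h_v>0$ such that*
$$h(V)\ge\frac{W+p(V)}{2(1+\epsilon)}\qquad\text{and}\qquad P_p(v,gh_v/2)\ge h_v^2\quad\text{for all }v.$$

*Proof.* Dualize the last family of constraints in (1). Strong duality gives prices $p^0\ge0$ such that
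$$W=\alpha(V)-p^0(V),\qquad\text{where }\ \alpha_v=\min_{\lambda\in\Lambda}\Big(\lambda+\frac{P_{p^0}(v,g\lambda)}{\lambda}\Big).$$
In particular,
$$P_{p^0}(v,g\lambda)\ge\lambda(\alpha_v-\lambda)\qquad\text{for all }v\in V,\ \lambda\in\Lambda.\tag{6}$$
By (P1), $\alpha_v\le\lambda_{\max}+p^0(V)/\lambda_{\max}$. Summing over $v$ and using $W\ge0$ and $\lambda_{\max}\ge2n$, we get $p^0(V)\le2n\lambda_{\max}\le\lambda_{\max}^2$. Hence $\alpha_v\le2\lambda_{\max}$.

Put $p_t=p^0_t+(2k-\alpha_t)^+$ and $\alpha'_v=\max\{\alpha_v,2k\}$, so that $\alpha'(V)=W+p(V)$. Let $h_v$ be the largest element of $\Lambda$ that is at most $\alpha'_v/2$. Since $\alpha'_v/2\in[k,\lambda_{\max}]$, we have $h_v\ge\alpha_v'/(2(1+\epsilon))$. This proves the first claim.

If $\alpha_v\ge2k$, then (P2) and (6) give $P_p(v,gh_v/2)\ge h_v(\alpha_v-h_v)\ge h_v^2$. Otherwise $h_v=k$. Let $u$ maximize $\alpha$ over $B(v,gk/2)$. Every price in this ball was raised by at least $(2k-\alpha_u)^+$. By (P2), (P3) and (6),
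$$P_p(v,gk/2)\ge P_{p^0}(u,gk)+k(2k-\alpha_u)\ge k(\alpha_u-k)+k(2k-\alpha_u)=k^2.\qquad\square$$

These prices spread the difficulty at each unit over all treatments, whereas a policy selects only one. The next lemma concentrates the difficulty on one treatment per unit, with no loss that depends on $k$.

**Lemma 7.** *For $p$ and $h$ as in Lemma 6, there are a policy $\pi$ and a function $f\in\mathcal F_{6/g}$ such that $\theta_\pi(f)\ge h(V)$ and $\sum_tf(t,z_t)^2\le p(V)$.*

*Proof.* For a set $S$ of units, let $\phi(S)$ be the minimum of $\max_vh_v^2$ and the prices in $S$. This number is finite even if $S$ is empty.

Draw independent exponential variables $E_1,\dots,E_k$ of mean 1. Recall that for nonnegative numbers $c_i$ with positive sum,
$$\Pr\big[c_j/E_j\ge c_i/E_i\text{ for all }i\big]=c_j\Big/\sum_ic_i.\tag{7}$$
Let $\rho_v=gh_v/6$. Let $\pi(v)$ be a treatment $j$ that maximizes $\phi(T_j\cap B(v,\rho_v))/E_j$, and define
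$$f(u,j)=\max_{v:\pi(v)=j}\big(h_v-6\,d(u,v)/g\big)^+,$$
where an empty maximum is zero. Then $f\in\mathcal F_{6/g}$ and $f(v,\pi(v))\ge h_v$. It remains to show that $\mathbb E f(t,j)^2\le p_t$ for each $t\in T_j$, since some outcome of the $E_i$ then proves the lemma.

Let $N=\{v:d(v,t)<\rho_v\}$. If $N$ is empty, then $f(t,j)=0$. Otherwise let $w\in N$ have the largest height, so that $f(t,j)\le h_w$. Put $\psi_i=\phi(T_i\cap B(w,3\rho_w))$. Then $\psi_j\le p_t$, and Lemma 6 gives $\sum_i\psi_i\ge h_w^2$.

If $f(t,j)>0$, then $\pi(v)=j$ for some $v\in N$. Since $t\in B(v,\rho_v)\subseteq B(w,3\rho_w)$, this implies $p_t/E_j\ge\psi_i/E_i$ for all $i\ne j$. The last event does not depend on $v$. By (7), its probability is
$$\frac{p_t}{p_t+\sum_{i\ne j}\psi_i}\le\frac{p_t}{h_w^2}.$$
Hence $\mathbb E f(t,j)^2\le p_t$. □

We now use the following case of the van Trees inequality [6]. If $Y\sim N(\beta x,I)$ for a known vector $x$, then every estimator $\hat\beta$ satisfies
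$$\sup_{|\beta|\le\tau}\mathbb E(\hat\beta-\beta)^2\ge\frac1{\|x\|^2+10/\tau^2}.$$
This case is obtained from the cosine-squared prior on $[-\tau,\tau]$, whose Fisher information is less than $10/\tau^2$.

Take $\pi$ and $f$ from Lemma 7. For $|\beta|\le Cg/6$, the function $\beta f$ belongs to $\mathcal F_C$ and has value $\beta\theta_\pi(f)$. With $\eta=360/(Cg)^2$ we obtain
$$\mathrm{opt}_C\ge\frac{\theta_\pi(f)^2}{p(V)+\eta}\ge\frac{(W+p(V))^2}{4(1+\epsilon)^2(p(V)+\eta)}\ge\frac{W-\eta}{(1+\epsilon)^2}.$$
The last step applies $(a+b)^2\ge4ab$ to $a=W-\eta$ and $b=p(V)+\eta$. This proves (R3).

### 3.4 Time complexity

The set $\Lambda$ has $O(q\log\lambda_{\max})$ elements, each of polynomial bit length, so (1) has polynomial size. There are $O(\log\lambda_{\max})$ rounds, each consisting of one maximum flow and some graph searches. The last two steps need one more flow and a pass over the chains. Since $W\ge n$, the search tries $O(\log(1/g_0))$ values of $g$. The algorithm is deterministic and never looks at the outcomes. This completes the proof of Theorem 1.

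## 4 Generalization to a metric space of treatments

When treatments are doses, or combinations of several factors, it may be that no two units have received the same one. A block must then borrow outcomes from similar treatments.

Let $(Z,\delta)$ be a finite metric space of treatments, with infinite distances allowed. Unit $t$ has received $z_t\in Z$. Policies take values in a given nonempty set $A\subseteq Z$, each element of which is at finite distance from some $z_t$. The class $\mathcal F_L$ now consists of the functions on $V\times Z$ with
$$|f(u,a)-f(v,b)|\le L\max\{d(u,v),\delta(a,b)\}.$$
A matching specifies a nonempty donor set $D_{M,a}\subseteq M$ for every block $M$ and every $a\in A$. The noise, the estimator, the risk and the benchmark are defined as before.

Section 2 is the case where distinct treatments are infinitely far apart. The model also covers extrapolation from a sample to a larger population $V$: give the unobserved units a dummy treatment at infinite distance from $A$.

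**Theorem 2.** *The conclusions of Theorem 1 and Corollary 1 hold in this model, with constants independent of $(Z,\delta)$ and $A$. The running time is polynomial in $1/\epsilon$ and the input size, which includes $|Z|$.*

We again scale so that $L=\sigma=1$, and establish the three properties of the routine.

### 4.1 Parametrized routine

Order $A$ as $a_1,a_2,\dots$ by farthest-first traversal [7]. Let $\delta_1=\infty$, and let $\delta_i$ be the distance from $a_i$ to its predecessors. The sequence $\delta_i$ is nonincreasing. The points of the prefix $A(r)=\{a_i:\delta_i>r\}$ are more than $r$ apart, and every point of $A$ is within $r$ of one of them. Write $T(a,r)=\{t:\delta(a,z_t)\le r\}$.

The number of treatments is replaced by
$$k=\max\{i:\delta_i>gi\}.$$
Thus $a_1,\dots,a_k$ are more than $gk$ apart. Moreover $|A(2r)|\le k$ for $r\ge gk$, because either $k=|A|$ or $\delta_{k+1}\le g(k+1)\le2gk$.

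**Modified first step.** Let $\Delta$ be the largest finite distance in either space. Replace $n$ by $n+|A|$ in the definitions of $g_0$ and $\lambda_{\max}$, and add all integers in $[k,|A|]$ to $\Lambda$. Replace the middle constraints of (1) by
$$\sum_{t\in T(a,g\lambda)}x_{v\lambda t}\ge s_{v\lambda}/\lambda\qquad\text{for all }v,\lambda\text{ and }a\in A.$$
The first property in (2) becomes $x_v(T(a,r))\ge y_v$ for all $a\in A$ and $r\ge gq\mu_v$.

**Modified third step.** For a final group $G$ formed in round $i$, use the sets $T(a,r_i)$ with $a\in A(2r_i)$ in place of the treatment classes. Every other treatment in $A$ uses the donors of a nearest point of $A(2r_i)$.

The second and fourth steps do not change.

### 4.2 Correctness

As $g$ increases, $k$ does not increase, so $\Lambda$ only gains elements and the constraints only weaken. Property (R1) follows as before.

Lemmas 1 and 2 do not refer to the classes. The classes used for a group formed in round $i$ are disjoint, and there are at most $k$ of them. Each has $x_v$-mass at least $y_v$ for every active member $v$. These are the only facts about classes used in Lemmas 3 and 4 and in the count of donors in Lemma 5. A donor used for treatment $a$ has received a treatment within $3r_i\le R_G$ of $a$, so (4) still bounds the bias. This proves (R2).

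In the dual of the modified program, $P_p$ becomes
$$P_p(v,r)=\min\Big\{\sum_tp_tx_t:\ x\in\mathbb R_+^{B(v,r)},\ x(T(a,r))\ge1\text{ for all }a\in A\Big\}.$$
Properties (P1) and (P2) are immediate. Property (P3) holds because the $k$ sets $T(a_i,gk/2)$ with $i\le k$ are disjoint. Hence Lemma 6 remains valid. Lemma 7 needs a new proof, since different units now view the treatments at different resolutions.

**Lemma 8.** *In the present model, Lemma 7 holds with $\mathcal F_{12/g}$ in place of $\mathcal F_{6/g}$.*

*Proof.* Replace $h_v$ by $\max_u(h_u-2d(u,v)/g)$. No height decreases, and (P2) shows that $P_p(v,gh_v/2)\ge h_v^2$ is preserved. Now $\ell_v=gh_v/2$ is 1-Lipschitz in $v$.

Define $\phi$ as before and draw an independent exponential variable $E_a$ for each $a\in A$. Let $\pi(v)$ maximize
$$\phi\big(B(v,\ell_v/2)\cap T(a,\ell_v/2)\big)/E_a$$
over $a\in A(\ell_v/2)$, and put
$$f(u,z)=\max_v\Big(h_v-\frac{12}g\max\{d(u,v),\delta(z,\pi(v))\}\Big)^+.$$
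Then $f\in\mathcal F_{12/g}$ and $f(v,\pi(v))\ge h_v$. We again show that $\mathbb Ef(t,z_t)^2\le p_t$.

Let $N=\{v:d(v,t)<\ell_v/6\}$, which we may assume is nonempty. Let $w\in N$ have the largest height and write $\ell=\ell_w$. Then $f(t,z_t)\le h_w$. Every $v\in N$ satisfies $d(v,w)<\ell/3$, and hence $2\ell/3<\ell_v\le\ell$. It follows that
$$B(v,\ell_v/2)\subseteq B(w,\ell)\qquad\text{and}\qquad A(\ell/2)\subseteq A(\ell_v/2)\subseteq A(\ell/3).$$

For $b\in A(\ell/2)$ put $\psi_b=\phi(B(w,\ell)\cap T(b,\ell/2))$. If one of these numbers equals $\max_vh_v^2$, then $\sum_b\psi_b\ge h_w^2$. Otherwise, taking a cheapest unit for each $b$ gives a feasible vector in the definition of $P_p(w,\ell)$, and the same inequality follows.

At most one $a\in A(\ell/3)$ satisfies $\delta(a,z_t)<\ell/6$. If there is none, then $f(t,z_t)=0$. Otherwise $f(t,z_t)>0$ requires $\pi(v)=a$ for some $v\in N$ with $\delta(a,z_t)<\ell_v/6$. This implies $p_t/E_a\ge\psi_b/E_b$ for all $b\in A(\ell/2)\setminus\{a\}$. If $a$ itself lies in $A(\ell/2)$, then $\psi_a\le p_t$. By (7), the probability is therefore at most $p_t/h_w^2$, as required. □

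The van Trees inequality now gives (R3) with 1440 in place of 360. Taking $C=76q\gamma$ yields the guarantee of Theorem 1, and the proof of Corollary 1 applies unchanged.

### 4.3 Time complexity

The farthest-first order is computed once. The set $\Lambda$ gains at most $|A|$ elements, and the program has $|A|$ covering constraints for each pair $(v,\lambda)$. The other steps are as in Section 3.4, which completes the proof of Theorem 2.

## 5 Conclusion

For Lipschitz outcomes with Gaussian noise of known common variance, one generalized matching has worst-policy error within a constant factor of the best that any estimators can achieve. The factor becomes $1+\epsilon$ against a benchmark with a larger Lipschitz constant. Neither bound deteriorates with the number of treatments. Our constants are large and have not been optimized, so the theorems do not yet give a useful numerical guarantee for small studies. Finding the best constant, and handling unequal noise variances, remain open.

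## References

1. G. Aggarwal, R. Panigrahy, T. Feder, D. Thomas, K. Kenthapadi, S. Khuller, and A. Zhu. Achieving anonymity via clustering. *ACM Transactions on Algorithms*, 6(3):49, 2010.
2. T. B. Armstrong and M. Kolesár. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 89(3):1141–1177, 2021.
3. N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *Proc. of the 45th Symposium on Theory of Computing*, 2013.
4. D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1):238–270, 1994.
5. L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962. (For the standard facts on integral flows used in Section 3.)
6. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1(1–2):59–79, 1995.
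7. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.
8. B. B. Hansen and S. O. Klopfer. Optimal full matching and related designs via network flows. *Journal of Computational and Graphical Statistics*, 15(3):609–627, 2006.
9. M. J. Higgins, F. Sävje, and J. S. Sekhon. Improving massive experiments with threshold blocking. *Proceedings of the National Academy of Sciences*, 113(27):7369–7376, 2016.
10. N. Kallus. Balanced policy evaluation and learning. In *Advances in Neural Information Processing Systems 31*, 2018.
11. N. Kallus. Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, 21(62):1–54, 2020.
12. J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639, 2002.
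13. Z. Lin, P. Ding, and F. Han. Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica*, 91(6):2187–2217, 2023.
14. J. Mestre and N. E. Stier-Moses. Tight approximation for the minimum bottleneck generalized matching problem. In *Proc. of the 26th International Computing and Combinatorics Conference*, 2020.
15. W. Mou, P. Ding, M. J. Wainwright, and P. L. Bartlett. Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.
16. P. R. Rosenbaum. A characterization of optimal designs for observational studies. *Journal of the Royal Statistical Society, Series B*, 53(3):597–610, 1991.
17. F. Sävje, M. J. Higgins, and J. S. Sekhon. Generalized full matching. *Political Analysis*, 29(4):423–447, 2021.
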